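# Signed Audit Progress is Goodhart-Resistant Without a Model Class

Claude

*Autonomous unpublished manuscript*

## Abstract

Mittal and Gupta bound the excess of signed audit reward over true improvement by $2\Delta_n(\mathcal F)$, where $\Delta_n(\mathcal F)$ is the uniform deviation of a fixed model class on a panel of $n$ examples. Their bound holds at every horizon, but it is vacuous if the class can memorize the panel. We remove the class and keep the unlimited horizon. A single deterministic reward rule, with no tuning parameters, keeps cumulative reward within
$$
\operatorname{polylog}(n)\cdot\inf_{a>0}\left\{a+\sqrt{\frac{1+V}{n}\Big(1+\int_a^1H(\gamma)\,d\gamma\Big)}\right\}
$$
of true improvement at all times. Here $H$ is the metric entropy of the models actually submitted, and $V$ is the total variation of the true loss. The same rule recovers the fixed-class bound up to a logarithmic factor.

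The square root sits outside the entropy integral, whereas in Dudley's bound it sits inside. We prove that this is necessary for agents that may try a model and keep it only if it is better. For entropy $\gamma^{-p}$ and $V\le1$, the optimal budget is $n^{-1/\max\{2,p+1\}}$ up to logarithms. Choosing the path adaptively therefore costs one unit of the entropy exponent.

## 1 Introduction

An agent paid for lowering its loss on a hidden panel can earn reward by learning or by fitting the panel. Mittal and Gupta [1] bound the second source of income. Suppose that reward is the signed decrease in panel loss and that the agent stays in a class $\mathcal F$ fixed in advance. Then cumulative reward exceeds true improvement by at most $2\Delta_n(\mathcal F)$, however long the agent runs.

The class is the weak point. It must contain every model that the agent might reach under any panel, so $\Delta_n(\mathcal F)$ is of constant order for an agent that can memorize. Mechanisms from adaptive data analysis need no class, but their guarantees deteriorate with the number of submissions. Neither approach covers an agent of large capacity that runs indefinitely.

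We charge only for the path that the agent takes. This path depends on the panel through the rewards, so it cannot simply be substituted for $\mathcal F$. The correct replacement turns out to be
$$
\frac1{\sqrt n}\int\sqrt{H(\gamma)}\,d\gamma\quad\text{(fixed class)}
\qquad\longrightarrow\qquad
\sqrt{\frac{1+V}{n}\int H(\gamma)\,d\gamma}\quad\text{(realized path)}.
$$

**Contributions.** First, we prove a two-sided budget of this form that holds simultaneously at all horizons (Theorem 1). The reward is still signed and still telescopes. Second, we prove a lower bound for all reward rules, including randomized rules that inspect the models (Theorem 2). It shows that the product of variation and entropy integral cannot be improved beyond logarithms. Third, we determine the optimal exponent for polynomial entropy, which has a phase transition at $p=1$ (Corollary 1).

## 2 Related work

**Compression progress.** Rewarding an agent for improving its predictor goes back to Schmidhuber [2]. The sealed audit, the false-positive budget and the bound that we strengthen are from [1, Theorem 2].

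**Adaptive data analysis and holdout reuse.** For the best of $T$ adaptive submissions, the Ladder [3] has error $\tilde O(n^{-1/3})$ and the Shaky Ladder [4] has error $\tilde O(n^{-2/5})$. Both hide powers of $\log T$. Gribelyuk et al. [5] recently answered $T$ arbitrary adaptive queries with the nearly optimal error $\tilde O(n^{-1/2}+\sqrt T/n)$. Other work treats several criteria [6], certified promotions in self-improvement loops [7], and similarity within a finite family of models [8]. To our knowledge, no earlier bound depends on the entropy of the realized path in place of both the class and the horizon.

**Techniques that we use.** The hierarchy of blocks in Section 6, in which disagreeing neighbors correct each other under a joint potential, is due to [5]. They analyze it with differential privacy. We use a deterministic version at each scale of a chaining decomposition [9], and analyze it by counting transcripts, as in [3]. The new steps are the online decomposition and a count in which each scale pays only for its own entropy. We also check one holdout against another, as in [10, 11], and select a tolerance by Lepski's method [12].

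**Lower bounds.** Exposing sample points, and masking queries with one-time pads, are ideas from [13, 14]. Cohen et al. [15] use adversarial timing to show that private threshold monitoring must depend on the horizon. Our construction forces the time of a single payment to expose $d$ sample points, while the path has entropy only $O(d\log n)$.

## 3 Setup: audit progress along a path

The loss $\ell(\theta,z)$ takes values in $[0,1]$; the floored log-loss of [1] is covered by rescaling. The panel consists of $n\ge2$ independent draws from the audit distribution $\mathsf Q$. Write $\mathsf Qf$ for a population mean and $P_Sf$ for the average over a block $S$. Put $\lambda=\lceil\log_2n\rceil$. Other logarithms are natural, $C$ denotes an absolute constant that may change between uses, and measurability is assumed throughout.

**Definition 1 (Commits and trials).** At each step $t\ge0$ the agent submits a model $\theta_t$, with loss function $f_t=\ell(\theta_t,\cdot)$, and marks it as a *commit* or a *trial*. Step $0$ is a commit. The true audit loss is
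$$
M_t=\begin{cases}\mathsf Qf_t&\text{after a commit},\\ \min\{M_{t-1},\mathsf Qf_t\}&\text{after a trial}.\end{cases}
$$
Its variation is $V_T=\sum_{t=1}^T|M_t-M_{t-1}|$.

An agent that always commits is the agent of [1]. An agent that makes only trials after step $0$ is a leaderboard participant, and has $V_T\le1$.

**Definition 2 (Reward excess).** A *release rule* computes a reward $r_t$ from the panel and the submissions so far. The agent may know $\mathsf Q$ and the rule, and may use coins independent of the panel. It learns about the panel only through rewards. The excess is
$$
\Gamma_T=\sum_{t=1}^Tr_t-(M_0-M_T).
$$

We bound $|\Gamma_T|$, since a one-sided bound could be met by underpaying.

**Definition 3 (Path entropy).** Fix a set $\mathcal Z_0$ of full measure, taken to be the support when $\mathsf Q$ is discrete. For $x_1,\dots,x_n\in\mathcal Z_0$, consider the least number of closed $\ell_\infty$ balls of radius $\gamma$ that cover the vectors $(f_t(x_i))_{i\le n}$, $t\le T$. Let $H_T(\gamma)$ be the logarithm of the maximum of this number over the $x_i$, and put
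$$
I_T(a)=\int_a^1H_T(\gamma)\,d\gamma .
$$

Both $H_T$ and $V_T$ are random. They refer only to the submissions that were made. For a fixed class, $\Delta_n(\mathcal F)$ denotes the largest gap between panel loss and population loss over $\mathcal F$.

## 4 Theorems

### 4.1 Realized paths: a budget with no class and no horizon

**Theorem 1 (Class-free Goodhart resistance).** For each $n$ there is a deterministic release rule of the form $r_t=\widehat M_{t-1}-\widehat M_t$, using only losses on the panel, such that the following hold for every $\mathsf Q$, every agent and every $\delta\in(0,1)$.

**(a)** With probability at least $1-\delta$, for all $T$ and all $a\in(0,1]$,
$$
|\Gamma_T|\le C\left[a+\lambda^4\sqrt{\frac{(1+V_T)\big(I_T(a)+\log(2/\delta)\big)}{n}}\right].
$$

**(b)** For each fixed class $\mathcal F$, with probability at least $1-\delta$, for all $T$ such that $\theta_0,\dots,\theta_T\in\mathcal F$,
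$$
|\Gamma_T|\le C\lambda\left[\mathbb E\Delta_n(\mathcal F)+\sqrt{\frac{\log(2/\delta)}n}\right].
$$

The rule is not told $\delta$, $\mathcal F$, the entropy or the variation. It combines one estimator for each tolerance $\alpha\in\{2^{-1},\dots,2^{3-\lambda}\}$. These estimators are built in Section 6 and analyzed in Appendix A.

**Proposition 1 (One tolerance).** There are absolute constants $n_0,C_0$ with the following property. Let $n\ge n_0$ and $s=\lfloor n/(4\lambda)\rfloor$. For each tolerance $\alpha$ there is a deterministic estimator $Y^\alpha_t$, using $4s$ panel points, that satisfies (a) and (b) below. This holds even if the agent sees its outputs and all the other panel points.

**(a)** Let $v,D\in[1,n]$ be powers of two with
$$
D\ge\log(n/\delta),\qquad \alpha^2\ge C_0\lambda^7vD/n. \tag{1}
$$
Call step $T$ *regular* if $1+V_T\le v$ and $\gamma H_T(\gamma/4)\le D$ for $\gamma=\frac12,\frac14,\dots,\frac\alpha8$. With probability at least $1-\delta/n$, every regular step has $|Y_T^\alpha-M_T|\le5\alpha$.

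**(b)** There are two fixed blocks $S',S''$ of size $s$ with the following property. If $P_{S'}f_t$ and $P_{S''}f_t$ are within $\alpha$ of $\mathsf Qf_t$ for all $t\le T$, then $|Y^\alpha_T-M_T|\le\alpha$.

*Proof of Theorem 1.* For $n<n_0$, pay nothing and enlarge $C$. Otherwise run the estimators on disjoint points. Each estimator faces an agent of the kind allowed in Proposition 1, because such an agent can simulate the other estimators.

To compute $\widehat M_t$, start with $x=0$. For each $\alpha$ in decreasing order, replace $x$ by the point of $[x-15\alpha,x+15\alpha]$ nearest to $Y_t^\alpha$. Finally, clip $x$ to $[0,1]$.

Suppose that $|Y_t^\alpha-M_t|\le5\alpha$ for every tolerance $\alpha\ge\alpha_*$. By induction, $x=Y_t^\alpha$ after each of these stages. The later stages move $x$ by at most $15\alpha_*$ in total, so $|\widehat M_t-M_t|\le20\alpha_*$. If the supposition holds at both $t=0$ and $t=T$, telescoping gives
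$$
|\Gamma_T|\le40\alpha_*. \tag{2}
$$
For $\alpha_*\ge1$, inequality (2) is trivial.

For (a), take a union bound in Proposition 1(a) over the at most $(\lambda+1)^3\le n$ triples $(\alpha,v,D)$ satisfying (1). Given $T$ and $a$, let $v$, $D$ and $\alpha_*$ be the least powers of two such that
$$
v\ge1+V_T,\qquad D\ge8I_T(a)+\log(n/\delta),\qquad \alpha_*\ge\max\Big\{64a,\sqrt{C_0\lambda^7vD/n}\Big\}.
$$
If $\alpha_*<1$, then $\alpha_*$ is a tolerance and $v,D\le n$. For $\gamma\ge\alpha_*/8$, monotonicity gives
$$
\gamma H_T(\gamma/4)\le8\int_{\gamma/8}^{\gamma/4}H_T\le8I_T(a).
$$
Thus steps $0$ and $T$ are regular for every tolerance $\alpha\ge\alpha_*$. Apply (2) and use $\log(n/\delta)\le C\lambda\log(2/\delta)$.

For (b), Jensen's inequality gives $s\,\mathbb E\Delta_s(\mathcal F)\le n\,\mathbb E\Delta_n(\mathcal F)$. By McDiarmid's inequality, with probability at least $1-\delta$ all the blocks $S',S''$ have uniform deviation on $\mathcal F$ at most
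$$
8\lambda\,\mathbb E\Delta_n(\mathcal F)+\sqrt{\log(2\lambda/\delta)/(2s)}.
$$
Round this number up to a power of two $\alpha_*$, and apply Proposition 1(b) and (2). ∎

### 4.2 Sharpness: the square root must move

**Theorem 2 (Lower bound).** Let $1\le d\le n$ be integers, $0<\varepsilon\le1$ and $0<\kappa<1$. There are a finite domain, a model space and a loss with the following property. For every release rule, even a randomized rule that inspects the models, there are $\mathsf Q$ and an agent such that always, for all $T$,
$$
V_T\le\frac{4n\varepsilon}d,\qquad H_T(\gamma)\le(d+2)\log(4n+1)\cdot\mathbf 1\{\gamma<\varepsilon/2\}.
$$
Yet with probability at least $1-\kappa$, some $T$ has $|\Gamma_T|>\varepsilon/4$. If $d=1$, the agent uses only commits.

The proof is in Appendix A.4. The displayed bounds on $V_T$ and $I_T(0)$ have product at most $6n\varepsilon^2\log(4n+1)$. So the term $\sqrt{V_TI_T/n}$ in Theorem 1 is necessary up to logarithms.

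**Corollary 1 (Polynomial entropy).** Fix $p>0$ and $0\le\nu<1$. Consider all distributions and agents whose paths satisfy $V_T\le n^\nu$ and $H_T(\gamma)\le\gamma^{-p}$ for all $T$ and $\gamma\in(0,1]$. Up to powers of $\log n$, the least bound on $\sup_T|\Gamma_T|$ that a rule can guarantee with probability $0.9$ is
$$
n^{-(1-\nu)/(p+1)}\quad\text{if }p\ge1,\qquad\qquad n^{-1/2}\quad\text{if }p\le1\text{ and }\nu=0.
$$

*Proof.* For $p>1$, use Theorem 1(a) with $a=n^{-(1-\nu)/(p+1)}$ and $I_T(a)\le a^{1-p}/(p-1)$. For $p\le1$, take $a=1/n$, so that $I_T(a)\le\log n$.

For the first lower bound, use Theorem 2 with $\kappa=1/2$ and
$$
\varepsilon=\big(n^{\nu-1}/(C_1\lambda)\big)^{1/(p+1)},\qquad d=\lceil4n^{1-\nu}\varepsilon\rceil .
$$
Then $V_T\le n^\nu$, and $n^{1-\nu}\varepsilon=\varepsilon^{-p}/(C_1\lambda)$ tends to infinity and is $o(n)$. For a large constant $C_1$ and large $n$, we therefore have $d\le n$ and $(d+2)\log(4n+1)\le\varepsilon^{-p}$.

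For the second lower bound, commit a constant loss and then a Bernoulli loss. The rule must estimate a Bernoulli mean from $n$ samples. ∎

## 5 Where the theorem breaks

**The path cannot be treated as a fixed class.** For $1<p<2$, a fixed class of entropy $\gamma^{-p}$ has deviation $O(n^{-1/2})$ by Dudley's bound. By Corollary 1, a realized path of the same entropy can force error of order $n^{-1/(p+1)}$, up to logarithms, on every rule.

**Variation cannot be dropped.** Take $d=1$ and $\varepsilon=1$ in Theorem 2. An agent that only commits, with path entropy $O(\log n)$ and variation $O(n)$, defeats every rule.

**Noise cannot hide timing.** An accurate rule must eventually pay for real progress. The agent in Theorem 2 arranges that the rule sees nothing change unless a particular $d$-tuple lies in the panel. The time of payment then identifies such a tuple. After more than $n/d$ payments, this is impossible.

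## 6 Algorithmic separation: geometry versus estimation

We now construct $Y^\alpha$. Small disposable samples decide which models are close to one another. Separate, reusable blocks estimate their losses.

Put $J=\log_2(8/\alpha)\le\lambda$ and
$$
\gamma_j=2^{-j},\qquad \beta=\frac{\alpha}{4\lambda^2},\qquad \eta_j=\frac{\beta}{108\gamma_j^2}.
$$
Divide the $4s$ points into four equal groups.

- The first two groups are $S'$ and $S''$.
- The third supplies disjoint samples $U_1,U_2,\dots$ of sizes $m_w=\lfloor s/(2\lambda w)\rfloor$.
- The fourth supplies disjoint blocks $S_{j,i}$, for $1\le j\le J$ and $1\le i\le\lambda$, each of size $b=\lfloor s/\lambda^2\rfloor$.

For $n\ge n_0$ we have $s\ge n/(8\lambda)$ and $b\ge n/(16\lambda^3)\ge2$.

**The tracker.** Its state consists of a value $y=0$, an epoch number $w=1$, an empty list of centers for each scale $j$, and a function $u_{j,i}=0$ for each block. A block estimates the mean of a function $g$ by
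$$
A_{j,i}(g)=P_{S_{j,i}}g-\operatorname{Cov}_{S_{j,i}}(u_{j,i},g),
$$
where covariance is taken under the block's empirical distribution. On receiving $f=f_t$, the tracker performs three operations.

> **1. Decompose.** For each $j$, let $\pi_jf$ be the first center in list $j$ that is within $\gamma_j$ of $f$ at every point of $U_w$. If there is none, append $f$ and set $\pi_jf=f$. Put $\pi_0f=0$. The *link* $g_j$ is $\pi_jf-\pi_{j-1}f$, clipped pointwise to $[-6\gamma_j,6\gamma_j]$. Its *label* is the pair of list positions of its two centers, or the single position if $j=1$.
>
> **2. Reconcile.** Scan the pairs $(j,i)$ with $i<\lambda$ in a fixed order. If $|A_{j,i}(g_j)-A_{j,i+1}(g_j)|>\beta$, let $\sigma$ be the sign of the difference and make a *correction*:
> $$u_{j,i}\leftarrow u_{j,i}+2\sigma\eta_jg_j,\qquad u_{j,i+1}\leftarrow u_{j,i+1}-\sigma\eta_jg_j .$$
> Then restart the scan. Continue until a full scan makes no correction.
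>
> **3. Release.** Round each $A_{j,1}(g_j)$ to the nearest multiple of $\beta$, and let $F$ be the sum over $j$. Make a *move* if $t=0$, or if $F<y-4\alpha$, or if the step is a commit and $F>y+4\alpha$. A move sets $y=F$, increments $w$ and empties all lists. Output $y_t=y$.

Corrections and moves are called *events*. The tracker freezes permanently after $n$ events, or if $U_w$ is empty.

**The estimator.** Let $M_t'$ follow the recursion of Definition 1 with $P_{S'}$ in place of $\mathsf Q$. Output $Y_t^\alpha=M_t'$ until the first step at which $|P_{S'}f_t-P_{S''}f_t|>2\alpha$. From that step on, output $y_t$. The tracker runs in the background from step $0$.

Proposition 1(b) is immediate: under its hypothesis the switch has not occurred, and $|M'_T-M_T|\le\alpha$.

## 7 Discussion

**Unlimited capacity.** Suppose that $V_T\le1$ and that each example's loss has total variation at most $\Lambda$ along the path. On any $n$ examples the path has $\ell_\infty$ length at most $n\Lambda$, so $H_T(\gamma)\le\log(1+n\Lambda/\gamma)$. For polynomially bounded $\Lambda$, Theorem 1 gives $\tilde O(n^{-1/2})$ at every horizon. Already for $\Lambda=1$, such paths can reach every $\{0,1\}$-valued loss. For atomless $\mathsf Q$, the reachable class then has $\Delta_n=1$, and the bound of [1] says nothing.

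**Comparison of rates.** The table assumes entropy $\gamma^{-p}$ and $V_T\le1$, and omits logarithms. Its middle row is the elementary horizon-free method, which uses a fresh block for each of the $O(1/\alpha)$ changes in the estimate.

| Entropy hypothesis on | Method | Budget |
|---|---|---|
| A class fixed in advance | [1] with Dudley's bound | $n^{-1/\max\{2,p\}}$ |
| The realized path | Fresh blocks | $n^{-1/\max\{3,p+1\}}$ |
| The realized path | Theorem 1 (optimal) | $n^{-1/\max\{2,p+1\}}$ |

## 8 Limitations

The upper bound covers the commit-only agents of [1], but the lower bound uses trials when $d>1$. We do not know whether commit-only agents admit a better rate for $p>1$. We also leave open the optimal exponent when $p<1$ and the variation grows polynomially.

The lower bound uses extremely long runs. For short runs with large variation, [5] can give a better bound than Theorem 1. Our constants and logarithmic factors are not optimized. The budget depends on population quantities, and we do not compute it from the panel.

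## 9 Conclusion

A sealed audit can support a signed reward for an unlimited time without any restriction on the models the agent could reach. The budget is governed by the variation of the true loss and the entropy integral of the realized path. In the worst case, no release rule improves on the square root of their product divided by $n$, beyond logarithmic factors.

## A Additional theorem details

Sections A.1–A.3 prove Proposition 1(a), with $C_0$ and $n_0$ sufficiently large. Condition on the agent's coins and on all panel points outside the third and fourth groups of Section 6. Each submission is then a fixed function of the tracker's earlier outputs. The points $S''$ are treated separately at the end of A.3.

Put
$$
K=v/\alpha,\qquad h_j=D/\gamma_j,\qquad \zeta=(\delta/n)^6 .
$$
The number $K$ is an integer, and (1) gives
$$
K\le\frac n{C_0\lambda^7},\qquad b\beta^2\ge\frac{C_0vD}{256},\qquad h_j\ge2\log(n/\delta),\qquad e^{-3h_j}\le\zeta. \tag{3}
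$$

Regular steps form an initial segment of time. Define the *stopped run* by halting at the earliest of three moments:

- just before the first irregular step;
- just after the $K$-th move;
- just after the $K$-th correction at any one scale.

This run has at most $(J+1)K<n$ events. Its epochs satisfy $w\le K$ and $m_w\ge n/(32\lambda^2K)\ge1$, so the tracker does not freeze during it.

Centers in list $j$ are more than $\gamma_j$ apart on $U_w$. By regularity there are at most $e^{h_j}$ of them. Hence each epoch has at most $e^{2h_j}$ labels at scale $j$. Within an epoch, a label determines its link.

### A.1 Online chaining

**Lemma 1.** Except with probability $2KJ\zeta$, every decomposition in the stopped run satisfies
$$
\mathsf Q\Big|f_t-\sum_{j=1}^Jg_j\Big|\le\alpha/2 .
$$

*Proof.* Fix $w\le K$ and $j$, and condition on all data except $U_w$. This determines the run until epoch $w$ begins. During that epoch the agent sees no change in $y$. Its submissions, including the one that ends the epoch, are therefore an initial segment of a fixed sequence. Let $\mathcal G$ be the regular part of that sequence.

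Write $m=m_w$, $h=h_j$ and $\gamma=\gamma_j$. Call a pair $f,f'\in\mathcal G$ *bad* if
$$
\max_{U_w}|f-f'|\le\gamma\qquad\text{and}\qquad\mathsf Q(|f-f'|>2\gamma)>16h/m .
$$
We bound the probability of a bad pair by the classical double-sample argument. By monotone convergence, we may assume that $\mathcal G$ is finite.

Draw an independent sample $U'$ of size $m$. If a bad pair exists, Chernoff's bound shows that, with conditional probability at least $1/2$, it differs by more than $2\gamma$ on at least $8h$ points of $U'$.

Cover $\mathcal G$ on the $2m\le n$ points by at most $e^h$ balls of radius $\gamma/4$. The centers of the two balls containing the pair differ by at most $3\gamma/2$ on $U_w$. They differ by more than $3\gamma/2$ on at least $8h$ points of $U'$. Under independent random swaps of corresponding points of $U_w$ and $U'$, this has probability at most $2^{-8h}$ for any fixed pair of centers. Thus a bad pair exists with probability at most $2e^{2h}2^{-8h}\le2\zeta$. Take a union bound over $w$ and $j$.

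Now suppose that there are no bad pairs, and fix a submission $f$ and a point $z$. Let $j$ be the first scale with $|f(z)-\pi_jf(z)|>2\gamma_j$. None of the earlier links is clipped at $z$. They sum to $\pi_{j-1}f(z)$, which is within $4\gamma_j$ of $f(z)$. The remaining links have total magnitude at most $12\gamma_j$. If there is no such scale, the error at $z$ is at most $2\gamma_J=\alpha/4$. Therefore
$$
\mathsf Q\Big|f-\sum_jg_j\Big|\le\frac\alpha4+\sum_j16\gamma_j\frac{16h_j}{m_w}\le\frac\alpha4+\frac{8192\lambda^3vD}{\alpha n}\le\frac\alpha2 .\qquad∎
$$

### A.2 Counting at a single scale

Fix $j$ and omit it from the notation. Thus $\gamma=\gamma_j$, $h=h_j$, and the blocks are $S_1,\dots,S_\lambda$. In the stopped run,
$$
\|u_i\|_\infty\le12K\eta\gamma\le v/\gamma,\qquad |A_i(g)|\le6\gamma+6v\le9v. \tag{4}
$$

A *test* is one comparison in operation 2, or the decision in operation 3. A comparison *reads* its two blocks. The decision in operation 3 reads the first block at every scale. An event reads the blocks read by the test that causes it.

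**Lemma 2.** Fix all data except $S_i$. As the contents of $S_i$ vary, the function $u_i$ takes at most $e^{4hk}$ values immediately after the $k$-th event of the stopped run that reads $S_i$.

*Proof.* For each event that reads $S_i$, record three items:

1. its serial number among all events;
2. the label of the current link $g$ at scale $j$;
3. for a correction, the neighboring block and the sign; for a move, the rounded value of $A_1(g)$.

By (3) and (4), the rounded value has at most $18v/\beta+3\le n$ possibilities. There are therefore at most $n\cdot e^{2h}\cdot(n+4)\le e^{4h}$ possible records.

Suppose that two contents $S$ and $\widetilde S$ give the same first $k$ records. We claim that their runs agree through the $k$-th event that reads the block. If not, consider the first test with different outcomes. Until then the states and submissions agree, so this test reads the block. It causes an event in at least one run, say under $S$, and this event has one of the first $k$ records.

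Under $\widetilde S$, the event with the same record has the same serial number. It therefore occurs at this test or at a later one, with no event in between. The epoch and all functions $u$ are unchanged in that interval. The label is the same, so the link is the same. There are two cases.

- If the record is a correction, the two numbers compared under $\widetilde S$ are the same at both tests. The present test therefore causes the recorded correction under $\widetilde S$ too.
- If the record is a move, the rounded value of $A_1(g)$ at the present test is the same under both contents. The other summands of $F$ do not read the block. Hence $F$ and the resulting move are the same.

Both cases contradict the choice of test. So the records determine the run up to that event, and in particular determine $u_i$. ∎

A record contains no step number and no information about finer scales. This removes the horizon and lets each scale pay only for its own entropy.

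**Lemma 3.** Except with probability $(4\lambda+2K)\zeta$, the following hold at scale $j$. The stopped run has fewer than $K$ corrections, and whenever operation 2 finishes,
$$
|A_1(g)-\mathsf Qg|\le\lambda\beta .
$$

*Proof.* Define
$$
\Psi_i(u)=2(P_{S_i}-\mathsf Q)u-\operatorname{Var}_{S_i}(u).
$$

*An upper bound on the potential.* We use the empirical Bernstein inequality [16, Theorem 4]. For $b\ge2$ i.i.d. variables in $[0,1]$, with unbiased sample variance $\hat\sigma^2$, it states that
$$
\mathbb EX-\bar X\le\sqrt{2\hat\sigma^2x/b}+\frac{7x}{3(b-1)}
$$
with probability at least $1-2e^{-x}$.

Apply it to $(B-u)/(2B)$, where $B=v/\gamma\ge1$ and $u$ is fixed with $\|u\|_\infty\le B$. With the same probability,
$$
\Psi_i(u)\le2\sqrt{\frac{2x\operatorname{Var}_{S_i}(u)}{b-1}}-\operatorname{Var}_{S_i}(u)+\frac{28Bx}{3(b-1)}\le\frac{23Bx}b .
$$
The set of functions in Lemma 2 does not depend on the actual contents of $S_i$. Take $x=7hk$ and a union bound over that set and over $k\ge1$. The failure probability is at most $\sum_k2e^{-3hk}\le4\zeta$ per block. Otherwise, throughout the stopped run,
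$$
\Psi_i(u_i)\le\frac{161\,vD}{b\gamma^2}\,k_i, \tag{5}
$$
where $k_i$ counts the events so far that read $S_i$. If $k_i=0$, both sides vanish.

*The gain from a correction.* Expanding the variance gives
$$
\Psi_i(u_i+\tau g)-\Psi_i(u_i)=2\tau\big(A_i(g)-\mathsf Qg\big)-\tau^2\operatorname{Var}_{S_i}(g).
$$
Let $\Phi=\sum_i2^i\Psi_i(u_i)$, which is initially zero. In a correction between blocks $i$ and $i+1$, the terms containing $\mathsf Qg$ cancel. Since $|g|\le6\gamma$, the increase in $\Phi$ is at least
$$
2^i\big(4\eta\beta-216\eta^2\gamma^2\big)=2^i\frac{\beta^2}{54\gamma^2}. \tag{6}
$$

Let $N_i$ count these corrections, and put $W=\sum_{i<\lambda}2^iN_i$. With $N_\lambda=0$, we have $k_1\le K+N_1$ and $k_i=N_{i-1}+N_i$ for $i>1$. Hence $\sum_i2^ik_i\le2K+3W$. By (3), (5) and (6),
$$
W\le\frac{54\cdot161\,vD}{b\beta^2}(2K+3W)\le\frac{2K+3W}8 .
$$
Thus $W\le2K/5$, and there are fewer than $K$ corrections. Moreover $2^{\lambda-1}>K$, so $N_{\lambda-1}=0$. No event reads the top block $S_\lambda$.

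*Accuracy of the top block.* Consider the modified stopped run in which every comparison reading $S_\lambda$ is declared to pass. This run does not depend on $S_\lambda$, and it uses at most $Ke^{2h}$ links at this scale. By Hoeffding's inequality and (3), each fixed link satisfies
$$
\Pr\big(|P_{S_\lambda}g-\mathsf Qg|>\beta\big)\le2e^{-b\beta^2/(72\gamma^2)}\le2e^{-5h}.
$$
So all these links are estimated within $\beta$, except with probability $2K\zeta$.

When no event reads $S_\lambda$, the actual run equals the modified run and $A_\lambda(g)=P_{S_\lambda}g$. When operation 2 finishes, each of the $\lambda-1$ neighboring pairs agrees within $\beta$. Adding these errors proves the lemma. ∎

### A.3 Proof of Proposition 1(a)

Assume the conclusions of Lemma 1 and of Lemma 3 at every scale. Each value $F$ in the stopped run then satisfies
$$
|F-\mathsf Qf_t|\le\alpha/2+J(\lambda+1)\beta\le\alpha .
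$$

We show by induction that $|y_t-M_t|\le5\alpha$, and that the error is at most $\alpha$ after a move.

- After a commit, both claims follow directly from the release condition.
- After a trial without a move, $\mathsf Qf_t\ge y_{t-1}-5\alpha$. Together with the induction hypothesis, this gives the first claim.
- After a trial with a move, $F<y_{t-1}-4\alpha\le M_{t-1}+\alpha$ and $|F-\mathsf Qf_t|\le\alpha$. Hence $|F-M_t|\le\alpha$.

The values of $y$ after consecutive moves differ by more than $4\alpha$. The corresponding values of $M$ therefore differ by more than $2\alpha$. The number of moves through a regular step $T$ is at most
$$
1+\frac{V_T}{2\alpha}\le\frac K2 .
$$
Neither cap on events is reached. The stopped run thus includes every regular step, and the tracker has error at most $5\alpha$ at each of them.

It remains to treat steps before the estimator switches to the tracker. Condition now on everything except $S''$, and consider the run in which this estimator never switches. Its regular submissions form a family $\mathcal G$ independent of $S''$.

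Apply symmetrization and chain through covers of radii $\gamma_j/4$. On each level use the finite-class bound for Rademacher sums; the increments have magnitude $O(\gamma_j)$ and number at most $e^{2h_j}$. Passing to the limit over finite initial segments if necessary, we obtain
$$
\mathbb E\sup_{f\in\mathcal G}|P_{S''}f-\mathsf Qf|\le\frac{\gamma_J}2+C\sum_j\gamma_j\sqrt{\frac{h_j}s}\le\frac\alpha{16}+C\sqrt{\frac Ds}.
$$
By McDiarmid's inequality, the supremum exceeds its mean by more than $\sqrt{3D/s}$ with probability at most $e^{-6D}\le\zeta$. Otherwise (1) makes it at most $\alpha$.

Before the switch, the actual run agrees with this run, and $P_{S'}f_t$ is within $2\alpha$ of $P_{S''}f_t$. Hence $|M_t'-M_t|\le3\alpha$ at all regular steps before the switch.

The total failure probability is at most $(4K\lambda+4\lambda^2+1)\zeta\le\delta/n$. ∎

### A.4 Boundary construction

We prove Theorem 2. First consider rules that see a model only through its losses on the panel. Let $\mathsf Q$ be uniform on $[N]$, where $N=4n$, and let $S$ be the set of sampled points. Submitting a set $B$ means submitting the loss $1-\varepsilon\mathbf 1_B$. The rule sees only the trace $B\cap S$.

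**Lemma 4 (Invisible changes).** Let $\Omega\subseteq[N]$ have at least $d$ elements. There are distributions $\mu_0,\dots,\mu_R$ on subsets of $\Omega$, and $d$-element sets $A_1,\dots,A_R\subseteq\Omega$, such that:

1. $\mu_0$ is supported on sets of size less than $d$, and $\mu_R$ gives positive mass to $\Omega$;
2. the union of the supports has at most $(N+1)^{d+1}$ members;
3. if $A_q\not\subseteq S$, then $B\cap S$ has the same law under $\mu_q$ and $\mu_{q-1}$.

*Proof.* Let $\mathcal B$ consist of all unions of an initial segment of $\Omega$ with at most $d$ further elements of $\Omega$. Then $|\mathcal B|\le(N+1)^{d+1}$. Let $\mu_0$ be uniform on the sets of size less than $d$. List the other members of $\mathcal B$ as $B_1,\dots,B_R$ in nondecreasing order of size, so that $B_R=\Omega$.

Let $A_q$ consist of the $d$ largest elements of $B_q$. Then $B_q\setminus A_q$ is an initial segment. For each nonempty $A\subseteq A_q$, the set $B_q\setminus A$ is thus a smaller member of $\mathcal B$. Define
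$$
\mu_q=\mu_{q-1}+c_q\sum_{A\subseteq A_q}(-1)^{|A|}\delta_{B_q\setminus A},
$$
where $\delta_B$ is a point mass and $c_q$ is half the least positive mass of $\mu_{q-1}$. The added signed measure has total mass zero. By induction, $\mu_q$ is a probability distribution whose support is that of $\mu_{q-1}$ together with $B_q$.

If $x\in A_q\setminus S$, the terms indexed by $A$ and $A\triangle\{x\}$ have the same trace on $S$ and opposite signs. They cancel, which proves property 3. ∎

**The agent.** It plays $k_0=\lfloor n/d\rfloor+1$ rounds and maintains a set $X$, initially empty. Each round adds at most $d$ elements to $X$. At the start of a round we therefore have $|X|\le n$, and $\Omega=[N]\setminus X$ has at least $3n$ elements.

The agent applies Lemma 4 to $\Omega$, commits the empty set, and then runs stages $q=0,\dots,R$. Stage $q$ consists of $T_q$ trials drawn independently from $\mu_q$. The lengths $T_q$ are independent and uniform on $\{L_q+1,\dots,2L_q\}$. Choose $L_R$ so large that $\Omega$ is submitted with probability at least $1-\kappa/(2k_0)$, and put
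$$
L_{q-1}=\lceil4k_0R/\kappa\rceil L_q .
$$
Let $\tau$ be the first trial of the round at which the cumulative reward since step $0$ is at least $\varepsilon/2$. If $\tau$ exists and lies in a stage $q\ge1$, the agent adds $A_q$ to $X$ at the end of the round. After the final round it repeats its last submission forever.

Each round contributes at most $2\varepsilon$ to the variation, so $V_T\le2k_0\varepsilon\le4n\varepsilon/d$. The path contains at most $k_0(N+1)^{d+1}\le(N+1)^{d+2}$ distinct losses. All are within $\varepsilon/2$ of the constant $1-\varepsilon/2$. This proves the stated bounds on the path.

**The rule rarely reacts during an invisible stage.** Call stage $q\ge1$ *invisible* if $A_q\not\subseteq S$. Fix such a stage. Condition on the panel, the rule's coins, the history before stage $q-1$, and $T_q$.

By Lemma 4, the traces in stages $q-1$ and $q$ can be generated as a prefix of one i.i.d. sequence independent of $T_{q-1}$. Feed that sequence to the rule, and let $\tau'$ be the first index at which cumulative reward is at least $\varepsilon/2$. Then $\tau'$ is independent of $T_{q-1}$. If $\tau$ lies in stage $q$, then
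$$
T_{q-1}<\tau'\le T_{q-1}+T_q .
$$
This has probability at most $2L_q/L_{q-1}\le\kappa/(2k_0R)$.

Take a union bound over stages and rounds. With probability at least $1-\kappa$, every round submits its set $\Omega$, and no round has $\tau$ in an invisible stage.

**An accurate rule exposes too many points.** On this event, suppose that $|\Gamma_T|\le\varepsilon/4$ for all $T$. During stage $0$, true improvement is less than $\varepsilon d/N\le\varepsilon/4$, so cumulative reward is below $\varepsilon/2$. When $\Omega$ is submitted, true improvement is at least $3\varepsilon/4$, so cumulative reward is at least $\varepsilon/2$.

Thus in every round $\tau$ exists and lies in a stage $q\ge1$ with $A_q\subseteq S$. Each round adds $d$ new elements of $S$ to $X$. This gives $|S|\ge k_0d>n$, a contradiction.

**Commits suffice when $d=1$.** Let $\mu_q$ be the point mass on the first $q$ elements of $\Omega$, and let $A_q$ consist of the $q$-th element. All three properties of Lemma 4 hold. True loss is nonincreasing within a round, so every trial can be marked as a commit without changing $M_t$.

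**Inspecting the models does not help.** The $k_0$ rounds end by a fixed time $T_*$. Enlarge the domain to $[N]\times\{0,1\}^{T_*+1}$. Draw independent uniform keys $\xi_1,\dots,\xi_N$, and let $\mathsf Q$ be uniform on the points $(i,\xi_i)$. A model is a pair $(t,c)$, with $0\le t\le T_*$ and $c\in\{0,1\}^N$, and its loss at $(i,\xi)$ is $1-\varepsilon(c_i\oplus\xi(t))$.

To submit $B$ at time $t$, the agent uses $c_i=\mathbf 1_B(i)\oplus\xi_i(t)$. On the support of $\mathsf Q$, this gives the same loss as before. For $i\notin S$, the bit $c_i$ is uniform and independent of the past and of the agent's choice of $B$. For $i\in S$, it is determined by the trace and the sampled key.

Any rule that inspects models can therefore be simulated by a randomized rule that sees only traces. The preceding argument gives failure probability at least $1-\kappa$ on average over the keys, and hence for some fixed keys. ∎
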